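\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\renewcommand{\theta}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
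\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Estimation for reaction terms of arbitrary polynomial growth\\
in semi-linear SPDEs under small diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum-likelihood estimator for the reaction intensity in a
semi-linear stochastic partial differential equation (SPDE) when the diffusivity
$\nu$ tends to zero, while the noise level and the time horizon stay fixed. The
central limit theorem of Gaudlitz and Rei\ss{} requires a globally Lipschitz
reaction term. We extend it to reaction functions of any growth order $p>0$,
which are dissipative if $p>1$ and need not be continuous. For the heat equation
the optimal rate is $\nu^{p/4}$ if $p\le1$ and $\nu^{p/(p+3)}$ if $p\ge1$. In
particular, the Allen--Cahn equation has the rate $\nu^{1/2}$, and not the rate
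$\nu^{1/4}$ suggested by earlier simulations. Its asymptotic variance is given by
the ground state of the quartic oscillator. For regular reaction functions, and
for all Lipschitz reaction terms, we bound the total variation distance to the
normal law by the inverse square root of the Fisher information. This order is
attained by every dissipative polynomial of degree at least three. The proofs
combine Stein's method with an exponential decay of the linearised SPDE that is
produced by the noise.
\end{abstract}

\noindent{\small\emph{MSC2020:} Primary 60H15, 62F12; secondary 60F05, 60H07.\\
\emph{Keywords:} Allen--Cahn equation, fractional heat equation, maximum
likelihood estimation, Berry--Esseen bound, LAN property, Feynman--Kac formula.}

\section{Introduction}\label{sec:intro}

\subsection{Overview}

Models for phase separation owe their typical behaviour to a reaction term that
grows faster than linearly and pushes large values back. Fitting such a model
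from one record of fixed duration requires an asymptotic theory in which the
time horizon does not grow. We work with the semi-linear SPDE
\begin{equation}\label{eq:SPDE}
\D X_t=\nu AX_t\,\D t+\theta F(X_t)\,\D t+B\,\D W_t,\qquad t\in[0,T],
\end{equation}
in $\mathcal H=L^2(\Lambda)$, for a bounded open set $\Lambda\subset\R^d$. Here
$W$ is a cylindrical Brownian motion, $A$ generates a strongly continuous
contraction semi-group $(S_t)_{t\ge0}$, and $B$ is bounded with bounded inverse.
The path of $X$ is observed, and the intensity $\theta$ of the known reaction
term $F$ is to be estimated as the diffusivity $\nu$ tends to zero.

This regime was introduced by Gaudlitz and Rei\ss{} \cite{GR}. Let
$\hat\theta_\nu$ be the maximum-likelihood estimator (MLE) and $J_\nu$ the
Fisher information. Their main result, Theorem 2.3 of \cite{GR}, treats
$F(z)=f\circ z$ with $f\in C^1$ and $f'$ bounded. It states that
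$J_\nu^{1/2}(\hat\theta_\nu-\theta)$ is asymptotically standard normal if
$J_\nu\to\infty$. If moreover $|f(x)|\ge c|x|$, then $J_\nu$ has the order
$\varphi(\nu)=\int_0^T\|S_{\nu t}\|_{\HS}^2\,\D t$, which gives the rate
$\nu^{1/4}$ for the Laplacian on an interval. The Allen--Cahn non-linearity is
not covered. It is examined by simulation in Section 2.3 of \cite{GR}, where it
appears to follow the same rate.

Later work on small diffusivity has kept the reaction term Lipschitz. Gaudlitz
\cite{Ga} and Altmeyer and Gaudlitz \cite{AG} estimate $f$ non-parametrically,
letting the noise level vanish with $\nu$ so that $X$ stays of order one. Linear
equations are studied under discrete sampling in \cite{TKU} and under
measurement noise in \cite{PR}. Super-linear reaction terms have been treated in
other problems, for instance for $T\to\infty$ in \cite{HT}, for observed Fourier
modes under conditions on the information matrix in \cite{GCZ}, and as a
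nuisance in estimating $\nu$ in \cite{PS,COT}. Stein's method has been applied
to the MLE in linear SPDEs \cite{KP,CDK,DA}, where numerator and denominator
have finite chaos expansions. We are not aware of a limit theorem or a
convergence rate for super-linear $f$ in the regime of \cite{GR}, nor of a
Berry--Esseen bound for any non-linear $f$ in that regime.

We prove the central limit theorem (CLT) for reaction functions that grow like
$|x|^p$, for every $p>0$. For an operator $A$ of order $\alpha$ on an interval,
the rate is
\begin{equation}\label{eq:rate}
\nu^{p/\varrho},\qquad \varrho:=2\alpha+(\alpha-1)(p-1)_+,
\end{equation}
and the MLE is efficient. The CLT only restricts the behaviour of $f$ at
infinity, so $f$ may be discontinuous. For regular $f$, the total variation
distance to the normal law is also at most of order $\nu^{p/\varrho}$
(Theorem \ref{thm:main}). For the fractional heat equation with $p>1$ we find
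the asymptotic variance and show that this Berry--Esseen rate is exact
(Theorem \ref{thm:exact}). In the whole setting of \cite{GR}, and under weaker
hypotheses, we strengthen the CLT to a total variation bound $CJ_\nu^{-1/2}$
that is valid for every $\nu$ (Theorem \ref{thm:lip}).

The difficulty for $p>1$ is that $X$ is not comparable to its Gaussian linear
part, on which the rate in \cite{GR} is based. The reaction term lowers the size
of $X$ from $\nu^{-1/(2\alpha)}$ to $\nu^{-1/\varrho}$ and acts on a time scale
that tends to zero. After rescaling, both the time interval and the domain are
large, and Gronwall's inequality does not give sharp bounds. Our main estimate
says that the linearised equation still decays exponentially, although the
derivative of the rescaled drift is not bounded above by a negative constant.
The reason is that the noise keeps the solution away from zero for a positive
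fraction of the time.

Several ideas are borrowed. The estimator, its martingale representation and the
use of the Poincar\'e inequality for the observed information come from
\cite{GR}, and the subtraction of the linear part goes back to \cite{DD}. Our
Stein bound adapts the Malliavin--Stein method \cite{NP}, in the form for It\^o
integrals due to Huang, Nualart and Viitasaari \cite{HNV}, to a ratio. Bounds
that are independent of the initial condition are known as coming down from
infinity \cite{MW,MoW}. They were combined with the Feynman--Kac formula in
\cite{DHYZ} to prove decay of the linearised $\Phi^4_3$ dynamics, with a
positive mass and small coupling.

Subsection \ref{subsec:setting} lists the assumptions. Section \ref{sec:main}
states the results, applies them to the Allen--Cahn equation and explains the
main steps of the proof. Section \ref{sec:multi} treats the joint estimation of
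all coefficients of a polynomial. The detailed proofs are in Appendices
\ref{app:A}--\ref{app:D}.

\subsection{Setting and guiding example}\label{subsec:setting}

We take $\nu\le1$, except in Theorem \ref{thm:lip}. The notation $u\lesssim v$
means $u\le Cv$ for all small $\nu$, and $u\sim v$ means
$u\lesssim v\lesssim u$. Constants $c,C>0$ may change from line to line. The norm
of $\mathcal H$ is $\|\cdot\|$, and $\HH:=L^2([0,T],\mathcal H)$. We write $\MD$
for the Malliavin derivative with respect to $W$, and $\MD_h$ for the derivative
in the direction $h\in\HH$, see \cite{Nu}. The letter $N$ denotes a standard
normal variable with distribution function $\Phi$. For a random function $g$ of
the space variable, let
\[
[g]_q:=\sup_y\E[|g(y)|^q]^{1/q}.
\]
Finally, put $\bar X_t:=\int_0^tS_{\nu(t-s)}B\,\D W_s$ and
$(\SC g)_t:=\int_0^tS_{\nu(t-s)}g_s\,\D s$.

\begin{assumption}\label{ass:A}~
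\begin{enumerate}[(i)]
\item $S_t$ has a symmetric, jointly measurable kernel $G_t$, which is the
transition density of a right-continuous, possibly killed Markov process on
$\Lambda$. For some $\alpha>1$ and all $0<t\le1$, $y\in\Lambda$,
\[
\|G_t(y,\cdot)\|^2\le Ct^{-1/\alpha},\qquad\text{and}\qquad
\|G_t(y,\cdot)\|^2\ge ct^{-1/\alpha}\ \text{ if } S_t1(y)\ge\tfrac12 .
\]
\item $B$ is the multiplication by a measurable function $\sigma>0$ with
$\sigma$ and $1/\sigma$ bounded. The initial condition $X_0$ is deterministic,
bounded and measurable.
\item $\bar X$ has a version in $C([0,T]\times\bar\Lambda)$.
\end{enumerate}
\end{assumption}

\begin{example}[Fractional heat equation]
As in \cite{GR}, let $\Lambda=(0,l)$ and $A=-(-\Delta)^{\alpha/2}$ with
$\alpha\in(1,2]$, the spectral power of the Dirichlet Laplacian. Let $\sigma$ be
continuous and positive on $[0,l]$, and let $X_0$ be as in (ii). The equation
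reads
\begin{equation}\label{eq:example}
\D X_t(y)=-\nu(-\Delta)^{\alpha/2}X_t(y)\,\D t+\theta f(X_t(y))\,\D t
+\sigma(y)\,\D W_t(y).
\end{equation}
\end{example}

\begin{lemma}\label{lem:example}
Equation \eqref{eq:example} satisfies Assumption \ref{ass:A}, and the constants
in (i) do not depend on the interval.
\end{lemma}

\begin{definition}\label{def:regular}
A function $f_0\colon\R\to\R$ is \emph{regular of order} $p>0$ if
\begin{enumerate}[(a)]
\item for $p\le1$: $f_0$ is Lipschitz and
$c|x|^p-C\le|f_0(x)|\le C(1+|x|^p)$;
\item for $p>1$: $f_0\in C^1(\R)$ and
$-C(1+|x|^{p-1})\le f_0'(x)\le C-c|x|^{p-1}$.
\end{enumerate}
\end{definition}

\begin{assumption}\label{ass:F}
$F(z)=f\circ z$, where $f$ is Borel measurable and locally bounded, and
$f(x)/f_0(x)\to1$ as $|x|\to\infty$ for some $f_0$ that is regular of order
$p>0$. The parameter $\theta$ lies in $\Theta=\R$ if $p\le1$, and in
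$\Theta=(0,\infty)$ if $p>1$.
\end{assumption}

Every polynomial of odd degree $p$ with negative leading coefficient is regular
of order $p$. Assumption \ref{ass:F} allows us to add any locally bounded Borel
function of order $o(|x|^p)$. It implies
\begin{equation}\label{eq:growth}
c|x|^p-C\le|f(x)|\le C(1+|x|^p),\qquad
f(x)\sgn x\le C-c|x|^p\ \text{ if }p>1.
\end{equation}
Under these assumptions, a \emph{solution} is a progressively measurable random
field $X$ with bounded paths, on some filtered probability space carrying $W$,
such that
\begin{equation}\label{eq:mild}
X=S_{\nu\,\cdot}X_0+\theta\,\SC f(X)+\bar X\qquad\text{on }[0,T]\times\Lambda.
\end{equation}
With $\varrho$ from \eqref{eq:rate} and $\bar p:=p\vee1$, the size and the time
scale of $X$ will turn out to be
\begin{equation}\label{eq:scales}
a=a_\nu:=\nu^{-1/\varrho}\ge1,\qquad \tau=\tau_\nu:=a^{1-\bar p}\le1 .
\end{equation}

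\section{Main results}\label{sec:main}

We begin with the likelihood and the CLT, and then turn to exact constants and
efficiency. The details of all proofs are in Appendix \ref{app:B}.

\subsection{The estimator and its CLT}

Put
\[
u_t:=B^{-1}F(X_t),\qquad \M_\nu:=\int_0^T\langle u_t,\D W_t\rangle,\qquad
\I_\nu:=\|u\|_\HH^2,\qquad J_\nu=J_\nu(\theta):=\E_\theta[\I_\nu].
\]

\begin{lemma}\label{lem:girsanov}
Under Assumptions \ref{ass:A} and \ref{ass:F}, equation \eqref{eq:mild} has a
solution, and its law $\PP_\theta$ on $C([0,T],\mathcal H)$ is unique. For
regular $f$ the solution is pathwise unique and adapted to $W$. The laws
$\PP_\theta$, $\theta\in\Theta$, are equivalent to the law of the linear
equation, and under $\PP_\theta$
\begin{equation}\label{eq:lik}
\log\frac{\D\PP_{\theta'}}{\D\PP_\theta}
=(\theta'-\theta)\M_\nu-\tfrac12(\theta'-\theta)^2\I_\nu .
\end{equation}
\end{lemma}

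Maximising the right-hand side over $\theta'\in\R$ gives the estimator of
\cite{GR},
\begin{equation}\label{eq:MLE}
\hat\theta_\nu=\frac1{\I_\nu}\int_0^T
\big\langle u_t,B^{-1}(\D X_t-\nu AX_t\,\D t)\big\rangle
=\theta+\frac{\M_\nu}{\I_\nu}.
\end{equation}
The integrator equals $\D W_t+\theta u_t\,\D t$. It is recovered from the path
by testing the equation with elements of $\operatorname{dom}(A^*)$. We set
$\hat\theta_\nu=0$ if $\I_\nu=0$. We consider the error with the deterministic
and with the data-driven normalisation,
\[
Z_\nu:=J_\nu^{1/2}(\hat\theta_\nu-\theta),\qquad
\tilde Z_\nu:=\I_\nu^{1/2}(\hat\theta_\nu-\theta).
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:A} and \ref{ass:F} hold, and let $\nu\to0$.
\begin{enumerate}[(i)]
\item We have $J_\nu\sim\nu^{-2p/\varrho}$ and $\I_\nu/J_\nu\to1$ in $L^1$.
Both $Z_\nu$ and $\tilde Z_\nu$ converge in law to $N(0,1)$.
\item If $f$ is regular, then
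$\dTV(Z_\nu,N)+\dTV(\tilde Z_\nu,N)\lesssim\nu^{p/\varrho}$.
\end{enumerate}
\end{theorem}

The statements about $\tilde Z_\nu$ give confidence intervals directly.

\begin{corollary}
Let $q>0$. Under Assumptions \ref{ass:A} and \ref{ass:F}, the interval with
endpoints $\hat\theta_\nu\pm q\,\I_\nu^{-1/2}$ contains $\theta$ with
probability $2\Phi(q)-1+o(1)$. For regular $f$ the error term is
$O(\nu^{p/\varrho})$.
\end{corollary}

\begin{remark}
For $p=1$ we recover the rate $\nu^{1/(2\alpha)}$ of \cite{GR}. For $p>1$ the
rate in \eqref{eq:example} has a simple interpretation. Diffusion, reaction and
noise balance at amplitude $a$ on space-time cells of duration $\tau$ and length
$(\nu\tau)^{1/\alpha}=a^{-1-p}$. There are about $a^{2p}$ such cells, and each
contributes information of order one.
\end{remark}

\subsection{Exact asymptotics and efficiency}

For $p>1$ the asymptotic variance is governed by the following equilibrium law.

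\begin{proposition}\label{prop:pi}
For $\alpha\in(1,2]$ and $p>1$ there is a symmetric probability measure
$\pi=\pi_{\alpha,p}$ on $\R$, without atoms and with all moments finite, that
has the following property. Let $D_n\ni0$ be bounded open intervals whose
endpoints tend to $\mp\infty$, and let $t_n\to\infty$. Let
$\varsigma_n\colon\R\to[c,C]$ be measurable with $\varsigma_n\to1$ pointwise.
Let $U^n$ solve
\begin{equation}\label{eq:pure}
\D U^n_t=\big(-(-\Delta)^{\alpha/2}U^n_t-U^n_t|U^n_t|^{p-1}\big)\,\D t
+\varsigma_n\,\D W_t
\end{equation}
on $D_n$, with Dirichlet conditions and uniformly bounded deterministic initial
values. Then $U^n_{t_n}(0)$ converges in law to $\pi$.

For $\alpha=2$ we have $\pi(\D x)=\psi_0(x)^2\,\D x$, where $\psi_0$ is the
$L^2(\R)$-normalised ground state of
\[
\mathsf H=-\frac14\frac{\D^2}{\D x^2}+\frac2{p+1}|x|^{p+1}.
\]
\end{proposition}

Define $m_{2p}:=\int|x|^{2p}\,\pi(\D x)$ and
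$\lambda(y):=(\sigma(y)^{2\alpha}\theta^{1-\alpha})^{1/\varrho}$.

\begin{theorem}\label{thm:exact}
Consider \eqref{eq:example} with $\theta>0$ and a locally bounded Borel function
$f$ such that $f(x)/(x|x|^{p-1})\to-1$ as $|x|\to\infty$, for some $p>1$.
\begin{enumerate}[(i)]
\item For $t\in(0,T]$ and $y\in\Lambda$, the law of $X_t(y)/(\lambda(y)a_\nu)$
converges to $\pi$. Moreover,
\[
\nu^{2p/\varrho}J_\nu\to\Sigma(\theta):=m_{2p}\,T\,
\theta^{-2p(\alpha-1)/\varrho}\int_\Lambda\sigma(y)^{4p\alpha/\varrho-2}\,\D y,
\]
and $\nu^{-p/\varrho}(\hat\theta_\nu-\theta)\xrightarrow{d}
N(0,\Sigma(\theta)^{-1})$.
\item If $f\in C^1(\R)$ and $f'(x)/|x|^{p-1}\to-p$ as $|x|\to\infty$, then for
$Z\in\{Z_\nu,\tilde Z_\nu\}$
\[
\sup_{x\in\R}|\PP_\theta(Z\le x)-\Phi(x)|\sim\dTV(Z,N)\sim\nu^{p/\varrho}.
\]
\end{enumerate}
\end{theorem}

Local asymptotic normality (LAN) follows by inserting Theorem \ref{thm:main}(i)
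into \eqref{eq:lik} and \eqref{eq:MLE}.

\begin{corollary}\label{cor:LAN}
Under Assumptions \ref{ass:A} and \ref{ass:F}, for $h\in\R$ and under
$\PP_\theta$,
\[
\log\frac{\D\PP_{\theta+hJ_\nu^{-1/2}}}{\D\PP_\theta}
=hZ_\nu-\frac{h^2}2+o_\PP(1),\qquad Z_\nu\xrightarrow{d}N(0,1).
\]
\end{corollary}

Thus the normalised error of the MLE is a central sequence. Its rate and its
asymptotic variance are therefore optimal in the sense of the H\'ajek--Le Cam
theory, see Chapter II of \cite{IH}.

\subsection{The Allen--Cahn example}

Take $\alpha=2$ and $f(x)=-(x^3-9x)$, the non-linearity simulated in \cite{GR}.
Then $p=3$ and $\varrho=6$, and Theorem \ref{thm:exact} gives
\[
\nu^{-1/2}(\hat\theta_\nu-\theta)\xrightarrow{d}
N\Big(0,\frac{\theta}{m_6\,T\int_\Lambda\sigma(y)^2\,\D y}\Big),\qquad
m_6=\int_\R x^6\psi_0(x)^2\,\D x,
\]
where $\psi_0$ is the ground state of $-\frac14\partial_x^2+\frac12x^4$. The
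distance of $Z_\nu$ and $\tilde Z_\nu$ to the normal law has the exact order
$\nu^{1/2}$. The positions $\pm3$ of the stable points do not enter the limit,
and stronger noise improves the estimator.

Hence the rate $\nu^{1/4}$ seen in those simulations does not persist as
$\nu\to0$. A plausible explanation is that, for the values $\theta=3$ and
$\sigma=1$ used there, the amplitude $\lambda a_\nu=(3\nu)^{-1/6}$ exceeds $3$
only for $\nu<3^{-7}\approx5\cdot10^{-4}$.

\subsection{Major steps in the proof of the CLT}

\subsubsection{Stein's method for the ratio}

The first step reduces the normal approximation to two quantities that involve
only one Malliavin derivative. We write $\MD_uu$ for $\MD_hu$ evaluated at the
random direction $h=u$.

\begin{proposition}\label{prop:stein}
Let $u$ be an adapted $\mathcal H$-valued process that is a function of $W$ and
of an independent, $\mathcal F_0$-measurable variable $X_0$. Assume
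$u\in\mathbb D^{1,4}(\HH)$ for each fixed value of $X_0$. Put
$M=\int_0^T\langle u_t,\D W_t\rangle$ and $I=\|u\|_\HH^2$, and assume
$0<J:=\E I<\infty$. Then, with an absolute constant $C$,
\[
\dTV\Big(\frac{\sqrt JM}{I},N\Big)+\dTV\Big(\frac M{\sqrt I},N\Big)
\le\frac CJ\Big(\E|I-J|+\E\big[\|\MD_uu\|_\HH^2\big]^{1/2}\Big),
\]
however the ratios are defined on $\{I=0\}$.
\end{proposition}

\subsubsection{Rescaling and damping by the noise}

We state the estimates for a class of equations, because they are needed for two
different rescalings. Let $(Q_t)$ be the transition semi-group, with symmetric
density, of a right-continuous Markov process $\xi$ on a bounded open set $D$.
Denote its lifetime by $\zeta$ and its expectations by $\mathbf E_y$. Put
$D^\circ:=\{y\in D:Q_11(y)\ge\frac12\}$.

\begin{definition}
A progressively measurable field $U$ on $[0,T']\times D$ with bounded paths is a
\emph{normalised solution} with constant $K\ge1$ if $\|U_0\|_\infty\le K$ and
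\[
U_t=Q_{t-s}U_s+\int_s^tQ_{t-r}\beta(U_r)\,\D r+z^s_t,\qquad 0\le s\le t\le T',
\]
where $z$ and $\beta$ have the following properties.
\begin{enumerate}
\item[(N1)] $z^s_t(y)$ is centred Gaussian and independent of $\mathcal F_s$.
For $t-s\le1$ its variance is at most $K(t-s)^{1-1/\alpha}$, and at least
$K^{-1}(t-s)^{1-1/\alpha}$ if $y\in D^\circ$.
\item[(N2)] $\beta$ is Borel measurable with $|\beta(x)|\le K(1+|x|^{\bar p})$.
If $p>1$, then also $\beta(x)\sgn x\le K-|x|^p/K$.
\end{enumerate}
For $p\le1$ we require $T'\le K$. For $p>1$ the horizon $T'$ is arbitrary.
\end{definition}

For a solution $X$ of \eqref{eq:mild}, set
\begin{equation}\label{eq:U}
U_t:=X_{\tau t}/a,\qquad Q_t:=S_{\nu\tau t},\qquad
b(x):=a^{-\bar p}f(ax),\qquad\beta:=\theta b .
\end{equation}
Then $U$ is a normalised solution on $[0,T/\tau]\times\Lambda$. The constant $K$
does not depend on $\nu$ and is locally bounded in $\theta\in\Theta$. Indeed,
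(N2) follows from \eqref{eq:growth}, and (N1) follows from Assumption
\ref{ass:A}, the monotonicity of $t\mapsto S_t1$ and
\[
\Var z^s_t(y)=\frac\tau{a^2}\int_0^{t-s}\|\sigma G_{\nu\tau r}(y,\cdot)\|^2\,\D r,
\qquad \frac\tau{a^2}=(\nu\tau)^{1/\alpha}.
\]

In the next two results the constants depend only on $K,p,\alpha$ and $q$.

\begin{lemma}\label{lem:moments}
Let $U$ be a normalised solution.
\begin{enumerate}[(i)]
\item $\sup_t[U_t]_q\le C$ for every $q\ge1$.
\item $\PP(|U_t(y)-x|\le\delta)\le C\delta^{1/\alpha}$ for $x\in\R$,
$y\in D^\circ$ and $0<\delta\le\sqrt t\wedge1$.
\item If $p>1$ and $t\ge s+2$, then (ii) also holds conditionally on
$\mathcal F_s$.
\end{enumerate}
\end{lemma}

For a bounded measurable potential $V$ on $[0,T']\times D$, the Feynman--Kac
propagator and its adjoint are
\begin{equation}\label{eq:FK}
\begin{split}
Q^V_{t,s}g(y)&:=\mathbf E_y\Big[e^{\int_s^tV_r(\xi_{t-r})\,\D r}
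g(\xi_{t-s});\,\zeta>t-s\Big],\\
Q^{V*}_{t,s}g(y)&:=\mathbf E_y\Big[e^{\int_s^tV_r(\xi_{r-s})\,\D r}
g(\xi_{t-s});\,\zeta>t-s\Big],
\end{split}
\end{equation}
see Lemma \ref{lem:FK}. The following decay is the central estimate.

\begin{proposition}\label{prop:damping}
Let $p>1$ and $q\ge1$. There are $\kappa,c,C>0$ such that, for every normalised
solution $U$ and every random potential $V$ with bounded paths and
$V\le\kappa-|U|^{p-1}/K$,
\[
[Q^V_{t,s}g]_q+[Q^{V*}_{t,s}g]_q\le Ce^{-c(t-s)}[g]_{2q}
\]
holds for all $s\le t$ and all random functions $g$ with bounded paths. Neither
$V$ nor $g$ has to be adapted.
\end{proposition}

The potentials we need are difference quotients. If $f$ is regular of order
$p>1$, then
\begin{equation}\label{eq:quotient}
-C(1+|x|+|x'|)^{p-1}\le b[x,x']:=\int_0^1b'(x+s(x'-x))\,\D s
\le C\tau-c|x|^{p-1}.
\end{equation}
For the upper bound, use $b'(x)\le C\tau-c|x|^{p-1}$ and note that
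$|x+s(x'-x)|\ge|x|/4$ on a subset of $[0,1]$ of measure at least $1/3$. Since
$\tau\to0$, Proposition \ref{prop:damping} applies to $V=\theta b[U,U']$ for
every field $U'$ with bounded paths, for each fixed $q$ and all small $\nu$.

\subsubsection{The observed Fisher information}

In the following three lemmas, Assumptions \ref{ass:A} and \ref{ass:F} are in
force.

\begin{lemma}\label{lem:order}
We have $J_\nu\sim a^{2p}$.
\end{lemma}

\begin{lemma}\label{lem:variance}
Let $f$ be regular of order $p>1$. Then $u\in\mathbb D^{1,4}(\HH)$, and the
following bounds hold locally uniformly in $\theta>0$.
\begin{enumerate}[(i)]
\item Let $\phi=\phi_\nu\in C^1(\R)$ satisfy $|\phi'(x)|\le C(1+|x|)^C$
uniformly in $\nu$. Then
$\Gamma_\phi:=\int_0^T\int_\Lambda\sigma^{-2}\phi(X_t/a)\,\D y\,\D t$ has
variance $\lesssim a^{-2p}$. In particular $\Var\I_\nu\lesssim a^{2p}$.
\item The pathwise derivative $Y:=\partial_\theta X$ exists, and
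$\sup_t[Y_t]_q\lesssim a$ for each $q\ge1$. Moreover, $\MD_uu=f'(X)Y/\sigma$ and
$\E\|\MD_uu\|_\HH^2\lesssim a^{2p}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:perturb}
Let $X^0$ solve \eqref{eq:mild} with $f_0$ in place of $f$, driven by the same
$W$ as $X$. Then $\E\|f(X)-f_0(X^0)\|_\HH^2=o(a^{2p})$. If $p>1$, then also
$\sup_t[X_t-X^0_t]_q=o(a)$ for each $q\ge1$.
\end{lemma}

\subsubsection{Proof of the CLT}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The order of $J_\nu$ is Lemma \ref{lem:order}. Suppose first that $f$ is
regular. For $p>1$, Lemma \ref{lem:variance} gives
$\E|\I_\nu-J_\nu|\lesssim a^p$, and Proposition \ref{prop:stein} bounds both
distances by $Ca^{-p}=C\nu^{p/\varrho}$. For $p\le1$, the operator $F$ is
Lipschitz on $\mathcal H$, and Theorem \ref{thm:lip} below gives the same two
bounds. This proves (ii), and (i) for regular $f$. By Slutsky's lemma, also
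$\M_\nu/J_\nu^{1/2}\xrightarrow{d}N(0,1)$.

For general $f$, mark the quantities that belong to $f_0$ and $X^0$ by a
superscript $0$. Lemma \ref{lem:perturb} says that
$\E\|u-u^0\|_\HH^2=o(J^0_\nu)$. The Cauchy--Schwarz inequality gives
$\E|\I_\nu-\I^0_\nu|=o(J^0_\nu)$, and It\^o's isometry gives
$\E|\M_\nu-\M^0_\nu|^2=o(J^0_\nu)$. Hence $J_\nu/J^0_\nu\to1$,
$\I_\nu/J_\nu\to1$ in $L^1$ and $\M_\nu/J_\nu^{1/2}\xrightarrow{d}N(0,1)$. Now
(i) follows from \eqref{eq:MLE}.
\end{proof}

\subsection{Lipschitz reaction terms under more general assumptions}

For Lipschitz $F$, the Berry--Esseen bound needs no Green function, no local
structure of $F$ or $B$, and no lower growth bound.

\begin{theorem}\label{thm:lip}
Let $\mathcal H$ be a separable Hilbert space, $\nu>0$ and $\theta\in\R$. Let
$(S_t)$ be a strongly continuous contraction semi-group with
$\varphi(\nu)<\infty$, let $B$ and $B^{-1}$ be bounded, and let
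$F\colon\mathcal H\to\mathcal H$ be $L$-Lipschitz. Let $X$ be the mild solution
of \eqref{eq:SPDE} for an $\mathcal F_0$-measurable $X_0$ with
$\E\|X_0\|^2<\infty$, and define $\hat\theta_\nu$ by \eqref{eq:MLE}. If
$J_\nu>0$, then
\[
\E|\I_\nu/J_\nu-1|+\dTV(Z_\nu,N)+\dTV(\tilde Z_\nu,N)\le CJ_\nu^{-1/2},
\]
where $C$ depends only on $T$, $\theta$, $L$, $\|B\|$, $\|B^{-1}\|$ and
$\E\|X_0\|^2$.
\end{theorem}

These hypotheses are implied by those of Theorem 2.3 of \cite{GR}, so the CLT
stated there is a consequence. If $c\|z\|\le\|F(z)\|$ holds in addition to the
hypotheses of that theorem, then it gives $J_\nu\sim\varphi(\nu)$, and our bound
becomes $C\varphi(\nu)^{-1/2}$.

\section{Several reaction parameters}\label{sec:multi}

In a phase field model the stable points are usually unknown as well. We
therefore replace $\theta f(x)$ in \eqref{eq:example} by
$\sum_{j=0}^p\theta_jx^j$, where $p\ge3$ is odd, $\theta_p<0$, and
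$\boldsymbol\theta=(\theta_0,\dots,\theta_p)$ is unknown. Lemma
\ref{lem:girsanov} applies to each such polynomial. The log-likelihood ratio of
$\boldsymbol\theta+h$ against $\boldsymbol\theta$ is
$h^\top\mathbf M-\frac12h^\top\mathbf Ih$, where
\[
\mathbf M_j:=\int_0^T\langle\sigma^{-1}X_t^j,\D W_t\rangle,\qquad
\mathbf I_{jk}:=\int_0^T\!\!\int_\Lambda\sigma^{-2}X_t^{j+k}\,\D y\,\D t,
\qquad 0\le j,k\le p,
\]
and the superscripts are powers. The MLE is
$\hat{\boldsymbol\theta}=\boldsymbol\theta+\mathbf I^{-1}\mathbf M$ whenever
$\mathbf I$ is invertible. Define $\lambda$ with $\theta=-\theta_p$, and put
\[
\boldsymbol\Sigma_{jk}:=T\int_\R x^{j+k}\,\pi(\D x)
\int_\Lambda\frac{\lambda(y)^{j+k}}{\sigma(y)^2}\,\D y .
\]

\begin{theorem}\label{thm:multi}
The matrix $\boldsymbol\Sigma$ is positive definite, and
\[
\big(\nu^{-j/\varrho}(\hat\theta_j-\theta_j)\big)_{j=0,\dots,p}
\xrightarrow{d}N(0,\boldsymbol\Sigma^{-1}),\qquad\nu\to0 .
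\]
The model is LAN with rate matrix $\operatorname{diag}(\nu^{j/\varrho})$ and
information matrix $\boldsymbol\Sigma$. There is no consistent estimator of
$\theta_0$.
\end{theorem}

\begin{example}[continued]
For $\alpha=2$ and $p=3$, the cubic, quadratic and linear coefficients have the
optimal rates $\nu^{1/2}$, $\nu^{1/3}$ and $\nu^{1/6}$. So a cubic term, even a
known one, slows the estimation of the linear coefficient from $\nu^{1/4}$ to
$\nu^{1/6}$.
\end{example}

\appendix

\section{Proofs for Section \ref{sec:intro}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:example}]
On an interval $D$, the operator $-(-\Delta)^{\alpha/2}$ generates a killed
Brownian motion, time-changed by an independent $\alpha/2$-stable subordinator
\cite{SV}. For $\alpha=2$ there is no time change. Its kernel $G^D_t$ is thus a
mixture of Dirichlet heat kernels. The same mixture of free heat kernels is the
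bounded stable density $\mathfrak g_t(x)=t^{-1/\alpha}\mathfrak g_1(t^{-1/\alpha}x)$.
Extending $G^D_t$ by zero, we obtain
\begin{equation}\label{eq:domination}
0\le G^D_t(y,\eta)\le\mathfrak g_t(y-\eta),\qquad
G^D_t(y,\eta)\to\mathfrak g_t(y-\eta)
\end{equation}
as the endpoints of $D$ tend to $\mp\infty$. In particular
$\|G^D_t(y,\cdot)\|^2\le t^{-1/\alpha}\|\mathfrak g_1\|_{L^2(\R)}^2$.

Choose $R$ with $\int_{|x|>R}\mathfrak g_1\le\frac14$. If $S_t1(y)\ge\frac12$,
then $G^D_t(y,\cdot)$ has mass at least $\frac14$ within distance
$Rt^{1/\alpha}$ of $y$. By the Cauchy--Schwarz inequality,
$\|G^D_t(y,\cdot)\|^2\ge(32Rt^{1/\alpha})^{-1}$.

For fixed $\nu$ and $D$, bounding $\sigma$ by its supremum and expanding in the
sine basis gives
\[
\E|\bar X_t(y)-\bar X_{t'}(y')|^2\le
C\sum_{k\ge1}k^{-\alpha}\min\big(1,k^2|y-y'|^2+k^\alpha|t-t'|\big).
\]
As $\alpha>1$, this is at most $C(|y-y'|+|t-t'|)^\varepsilon$ for some
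$\varepsilon>0$. Kolmogorov's criterion for Gaussian fields gives (iii).
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{app:B}

\subsection{Proof of Lemma \ref{lem:girsanov}}

Let $z$ be bounded, and let $x$ be a bounded solution of
\begin{equation}\label{eq:det}
x=S_{\nu\,\cdot}X_0+\theta\,\SC f(x)+z
\end{equation}
on a time interval $[0,T']\subset[0,T]$. Lemma \ref{lem:pathwise}(i), with
$\beta=\theta f$ and $v=x-z$, gives
\begin{equation}\label{eq:apriori}
\|x\|_\infty\le C(1+\|z\|_\infty)^{\bar p},
\end{equation}
uniformly in $T'$ and locally uniformly in $\theta$. A regular $f$ is locally
Lipschitz. In that case Picard iteration and \eqref{eq:apriori} yield a unique
bounded solution on $[0,T]$, which depends on $z$ in a non-anticipating way.

For general $f$, let $X':=S_{\nu\,\cdot}X_0+\bar X$ and $u':=f(X')/\sigma$. Let
$\mathcal E$ be the stochastic exponential of
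$\theta\int\langle u',\D W\rangle$, and put
\[
T_n:=\inf\Big\{t\le T:\int_0^t\|u'_s\|^2\,\D s\ge n\Big\},\qquad
\inf\emptyset:=\infty .
\]
By Novikov's criterion and Girsanov's theorem,
$W^n:=W-\theta\int_0^{\cdot\wedge T_n}u'_s\,\D s$ is a cylindrical Brownian
motion under $\PP^n:=\mathcal E_{T\wedge T_n}\PP$. Up to time $T\wedge T_n$, the
field $X'$ solves \eqref{eq:det} with
$z=\bar X-\theta\SC(f(X')\one_{[0,T_n]})$. This is the stochastic convolution of
$W^n$. It is continuous, because $\SC(\sigma h)=\E[W(h)\bar X]$ is continuous
for every $h\in\HH$. By \eqref{eq:growth} and \eqref{eq:apriori},
\[
\PP^n(T_n\le T)\le\PP\big(C(1+\|\bar X\|_\infty)^{2p\bar p}\ge n\big)\to0 .
\]
Hence $\E\mathcal E_T\ge\PP^n(T_n=\infty)\to1$. So $\mathcal E_T\PP$ is a
probability measure, and under it $X'$ solves \eqref{eq:mild}.

Conversely, let $X$ be any solution, and define $T_n$ from $f(X)/\sigma$. The
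stopped change of measure with $-\theta$ in place of $\theta$ turns $X$, up to
time $T_n$, into the solution of the linear equation. So the law of $X$ agrees
on $\{T_n=\infty\}$ with the law just constructed. These events increase to a
set of full measure because the paths are bounded, which proves uniqueness.

Finally, $\mathcal E_T$ is a positive function of the path, since $W$ can be
recovered from $X'$. It is therefore the density of $\PP_\theta$ with respect to
the law of $X'$. The ratio of two such densities is \eqref{eq:lik}. \qed

\subsection{Stein's method}

\begin{proof}[Proof of Proposition \ref{prop:stein}]
The assertion is invariant under multiplying $u$ by a constant, so let $J=1$.
Put $w:=\MD_uu$. Since $u$ is adapted, $w_t=\int_0^t\MD_su_t[u_s]\,\D s$ is
adapted too. The derivative of an It\^o integral is
$\MD_sM=u_s+\int_s^T\langle\MD_su_t,\D W_t\rangle$, see Lemma 1.3.4 of
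\cite{Nu}. We pair this with the $\mathcal F_s$-measurable vector $u_s$ and
integrate over $s$. The stochastic Fubini theorem applies because
\[
\int_0^T\Big(\int_s^T\|\MD_su_t[u_s]\|^2\,\D t\Big)^{1/2}\D s
\le\|u\|_\HH\|\MD u\|_{\HS},
\]
which is integrable for fixed $X_0$. Together with the chain rule, we get
\begin{equation}\label{eq:derivatives}
\MD_uM=I+\int_0^T\langle w_t,\D W_t\rangle,\qquad
|\MD_uI|=2|\langle u,w\rangle_\HH|\le2\sqrt I\,\|w\|_\HH .
\end{equation}

Let $\chi(x):=\frac14+x^2$ for $0\le x\le\frac12$, and $\chi(x):=x$ for
$x\ge\frac12$. For $r\in\{\frac12,1\}$ the function $\gamma:=\chi^{-r}$ is $C^1$
and satisfies
\[
\gamma\le4,\qquad(1+\sqrt x)|\gamma'(x)|\le C,\qquad
|x\gamma(x)^2-1|\le C|x-1|.
\]
The variable $Z:=M\gamma(I)$ has $\E Z^2\le16$. It equals $MI^{-r}$ outside the
event $\{I<\frac12\}$, which has probability at most $2\E|I-1|$.

By Stein's lemma (Section 3.3 of \cite{NP}), $\dTV(Z,N)$ is at most the supremum
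of $|\E[Zg(Z)-g'(Z)]|$ over all $g\in C^1(\R)$ with $\|g\|_\infty\le2$ and
$\|g'\|_\infty\le2$. For fixed $X_0$ we have $M\in L^4$ and
$\|\MD\gamma(I)\|_\HH\le C\|\MD u\|_{\HS}\in L^4$, so that
$\gamma(I)g(Z)\in\mathbb D^{1,2}$. Integration by parts, conditionally on $X_0$,
gives
\[
\E[Zg(Z)]=\E\big[\MD_u(\gamma(I)g(Z))\big]
=\E\big[(g(Z)+Zg'(Z))\gamma'(I)\MD_uI+g'(Z)\gamma(I)^2\MD_uM\big].
\]
Inserting \eqref{eq:derivatives}, we obtain
\[
|\E[Zg(Z)-g'(Z)]|\le C\,\E\Big[(1+|Z|)\|w\|_\HH+|I-1|
+\Big|\int_0^T\langle w_t,\D W_t\rangle\Big|\Big].
\]
The Cauchy--Schwarz inequality and It\^o's isometry complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
For $z\in\HH$, let $x\in\HH$ solve $x=z+\theta\SC F(x)$, and put
$\Psi(z):=B^{-1}F(x)$. By the inequalities of Gronwall and Young,
$\Psi\colon\HH\to\HH$ is Lipschitz with constant
$L_1:=\|B^{-1}\|Le^{|\theta|LT}$. We have $u=\Psi(S_{\nu\,\cdot}X_0+\bar X)$.
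Since $\varphi(\nu)<\infty$, $\bar X$ is a Gaussian element of $\HH$, and the
operator $\mathcal K=\SC B$ on $\HH$ has norm at most $T\|B\|$.

By Lemma \ref{lem:chain}(ii), $u\in\mathbb D^{1,4}(\HH)$ for fixed $X_0$, and
$\MD u$ has operator norm at most $L_2:=L_1T\|B\|$. Consequently
$\E\|\MD_uu\|_\HH^2\le L_2^2J_\nu$.

The Poincar\'e inequality $\Var G\le\E\|\MD G\|_\HH^2$, applied to
$G=\|u\|_\HH$, bounds the conditional variance of $\sqrt{\I_\nu}$ given $X_0$ by
$L_2^2$. The conditional mean is an $L_1\sqrt T$-Lipschitz function of $X_0$.
Hence $\Var\sqrt{\I_\nu}\le L_2^2+L_1^2T\,\E\|X_0\|^2$. With an independent copy
$\I_\nu'$,
\[
\E|\I_\nu-J_\nu|\le
\E\big[|\sqrt{\I_\nu}-\sqrt{\I'_\nu}|\,(\sqrt{\I_\nu}+\sqrt{\I'_\nu})\big]
\le2\big(2J_\nu\Var\sqrt{\I_\nu}\big)^{1/2}.
\]
It remains to apply Proposition \ref{prop:stein}.
\end{proof}

\subsection{Normalised solutions}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
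(i) On an interval $[s,t]$ of length at most one, apply Lemma
\ref{lem:pathwise}(i) to $v=U-z^s$. Minkowski's inequality and (N1) give
$[U_t]_q\le C(1+[U_s]_q)$. This settles $t\le1$, and by finitely many iterations
the case $p\le1$. For $p>1$ and $r\ge1$, Lemma \ref{lem:pathwise}(ii) gives
\[
|U_r|\le|z^{r-1}_r|+C\int_{r-1}^rQ_{r-r'}\big(1+|z^{r-1}_{r'}|^p\big)\,\D r'.
\]
By (N1) and the conditional Minkowski inequality,
\begin{equation}\label{eq:conditional}
\E[|U_r(y)|^q\,|\,\mathcal F_s]\le C\qquad\text{for }r\ge s+1,\ y\in D,
\end{equation}
which completes the proof of (i).

(ii) With $h=\delta^2$, write $U_t(y)=Q_hU_{t-h}(y)+z^{t-h}_t(y)+\rho$, where
$\rho$ is the drift integral. By (i) and (N2), $\E|\rho|\le Ch$. The Gaussian
term is independent of $\mathcal F_{t-h}$ and has standard deviation at least
$c\delta^{1-1/\alpha}$. Hence
\[
\PP(|U_t(y)-x|\le\delta)\le\PP(|\rho|>\delta)
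+\PP\big(|Q_hU_{t-h}(y)+z^{t-h}_t(y)-x|\le2\delta\big)
\le C\delta+C\delta^{1/\alpha}.
\]

(iii) Here $t-h\ge s+1$, so \eqref{eq:conditional} gives
$\E[|\rho|\,|\,\mathcal F_s]\le Ch$, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:damping}]
Fix $\delta\in(0,1]$ such that the bound in Lemma \ref{lem:moments}(iii) is at
most $\frac12$. With $\mu:=\delta^{p-1}/K$ we have
$V\le\kappa-\mu\one\{|U|>\delta\}$.

\textbf{Step 1 (averaging over the noise).} Fix a deterministic measurable path
$\omega\colon[s,t]\to D$, and put
$O(\omega):=\int_s^t\one\{|U_r(\omega_r)|>\delta\}\,\D r$. For integers
$2\le k\le t-s-1$, define
\[
O_k:=\int_{s+k}^{s+k+1}\one\{|U_r(\omega_r)|>\delta\}\,\D r,\qquad
n_k:=\int_{s+k}^{s+k+1}\one_{D^\circ}(\omega_r)\,\D r .
\]
Then $O_k\in[0,1]$ is $\mathcal F_{s+k+1}$-measurable, and
$\E[O_k\,|\,\mathcal F_{s+k-2}]\ge n_k/2$. By convexity,
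$e^{-\mu O_k}\le1-(1-e^{-\mu})O_k$. With $c_1:=(1-e^{-\mu})/12$, this yields
\[
\E[e^{-\mu O_k}\,|\,\mathcal F_{s+k-2}]\le e^{-6c_1n_k}.
\]
The blocks cover $[s,t]$ up to a set of length at most $3$. Keep only the
indices $k$ in the residue class modulo $3$ with the largest sum of the $n_k$.
As $O_{k-3}$ is $\mathcal F_{s+k-2}$-measurable, successive conditioning gives
\begin{equation}\label{eq:step1}
\E e^{-\mu O(\omega)}\le
e^{6c_1}\exp\Big(-2c_1\int_s^t\one_{D^\circ}(\omega_r)\,\D r\Big).
\end{equation}

\textbf{Step 2 (averaging over the path).} Outside $D^\circ$ the decay comes
from killing. The function
\[
\Upsilon(t):=\sup_y\mathbf E_y\Big[
e^{-c_1\int_0^t\one_{D^\circ}(\xi_r)\,\D r};\,\zeta>t\Big]
\]
is at most one, and it is submultiplicative by the Markov property. For $r\le1$,
\[
\mathbf P_y(\xi_r\notin D^\circ,\ \zeta>2)
\le\mathbf E_y[Q_11(\xi_r);\ \xi_r\in D\setminus D^\circ]\le\tfrac12 .
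\]
So $\eta:=\int_0^1\one_{D^\circ}(\xi_r)\,\D r$ satisfies
$\mathbf E_y[1-\eta;\zeta>2]\le\frac12$. Since
$e^{-c_1\eta}\le e^{-c_1}+(1-e^{-c_1})(1-\eta)$, we obtain
$\Upsilon(2)\le(1+e^{-c_1})/2<1$. Hence $\Upsilon(t)\le Ce^{-c_2t}$, where
$c_2>0$ depends only on $c_1$.

\textbf{Step 3.} Let $\omega_r=\xi_{t-r}$ for $Q^V_{t,s}$, and
$\omega_r=\xi_{r-s}$ for $Q^{V*}_{t,s}$. Apply Jensen's inequality in
\eqref{eq:FK} and exchange the two expectations. In both cases, the $q$-th
absolute moment at $y$ is at most
\[
e^{q\kappa(t-s)}\,\mathbf E_y\Big[
\E\big[e^{-q\mu O(\omega)}|g(\xi_{t-s})|^q\big];\,\zeta>t-s\Big].
\]
By the Cauchy--Schwarz inequality and $2q\ge1$, the inner expectation is at most
$[g]_{2q}^q\,\E[e^{-\mu O(\omega)}]^{1/2}$. By \eqref{eq:step1} and Step 2, the
whole expression is at most $Ce^{(q\kappa-c_2)(t-s)}[g]_{2q}^q$. Choose
$\kappa:=c_2/(2q)$.
\end{proof}

\subsection{The observed Fisher information}

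In this subsection, $U$, $Q$ and $b$ are given by \eqref{eq:U}.

\begin{proof}[Proof of Lemma \ref{lem:order}]
The upper bound follows from \eqref{eq:growth} and Lemma \ref{lem:moments}(i).
By Lemma \ref{lem:moments}(ii) there is $\delta>0$, independent of $\nu$, with
$\PP(|X_t(y)|>\delta a)\ge\frac12$ for $t\ge T/2$ and $y\in D^\circ$. On this
event, $|f(X_t(y))|\ge c(\delta a)^p-C$. Strong continuity gives
$|\Lambda\setminus D^\circ|\le4\|1-S_{\nu\tau}1\|^2\to0$, and the lower bound
follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:variance}]
\textbf{Step 1 (differentiability).} In this step $\nu$ is fixed. The map
$x\mapsto f(x)$ is $C^1$ on the Banach space of bounded measurable functions on
$[0,T]\times\Lambda$. The Volterra operator $v\mapsto v-\theta\SC(f'(x)v)$ is
invertible on that space. By the implicit function theorem, the solution $x$ of
\eqref{eq:det} is a $C^1$ function of
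$(z,\theta)\in C([0,T]\times\bar\Lambda)\times(0,\infty)$.

Its derivative $\dot x$ in the direction $\dot z$ solves
$\dot x=\dot z+\theta\SC(f'(x)\dot x)$. Since $f'$ is bounded above, Lemma
\ref{lem:FK}, applied to $\dot x-\dot z$, gives
$\|\dot x\|_\infty\le C(1+\|f'(x)\|_\infty)\|\dot z\|_\infty$. In the same way,
$\|\partial_\theta x\|_\infty\le C\|f(x)\|_\infty$. By \eqref{eq:apriori}, these
bounds are polynomial in $\|z\|_\infty$.

Lemma \ref{lem:chain}(i), with $\mathcal Kh=\SC(\sigma h)$, now shows that $X$,
$u$ and $\Gamma_\phi$ are in $\mathbb D^{1,q}$ for all $q$, and that the chain
rule holds. Put $V:=\theta b'(U)$. For bounded $h$, Lemma \ref{lem:FK} gives
\begin{equation}\label{eq:DX}
\MD_hX_t=\int_0^tQ^V_{t/\tau,s/\tau}(\sigma h_s)\,\D s,\qquad
Y_t=\int_0^tQ^V_{t/\tau,s/\tau}f(X_s)\,\D s .
\end{equation}
In particular $\MD_uX=Y$ and $\MD_uu=f'(X)Y/\sigma$.

\textbf{Step 2 (bounds).} Bounded $h$ are dense in $\HH$, so \eqref{eq:DX} and
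duality yield
\[
\MD_s\Gamma_\phi=\frac\sigma a\int_s^T
Q^{V*}_{t/\tau,s/\tau}\big(\sigma^{-2}\phi'(U_{t/\tau})\big)\,\D t .
\]
By Proposition \ref{prop:damping} and Lemma \ref{lem:moments}(i),
\[
[\MD_s\Gamma_\phi]_2\lesssim\frac1a\int_s^Te^{-c(t-s)/\tau}\,\D t
\lesssim\frac\tau a=a^{-p},
\]
uniformly in $s$. The Poincar\'e inequality gives
$\Var\Gamma_\phi\lesssim a^{-2p}$. Since $\I_\nu=a^{2p}\Gamma_{b^2}$, this
proves (i).

Likewise, $\sup_s[f(X_s)]_{2q}\lesssim a^p$ and \eqref{eq:DX} give
$\sup_t[Y_t]_q\lesssim\tau a^p=a$. Finally,
$[f'(X_t)Y_t]_2\le[f'(X_t)]_4[Y_t]_4\lesssim a^{p-1}a$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:perturb}]
Put $e:=f-f_0$. For every $\varepsilon>0$ we have
$|e(x)|\le\varepsilon|x|^p+C_\varepsilon$. Lemma \ref{lem:moments}(i) therefore
gives $\sup_t[e(X_t)]_q=o(a^p)$ for each $q$. Moreover,
\[
X-X^0=\theta\,\SC\big(f_0(X)-f_0(X^0)\big)+\theta\,\SC e(X).
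\]
For $p\le1$, Gronwall's inequality yields $\|X-X^0\|_\HH\le C\|e(X)\|_\HH$, and
the claim follows because $f_0$ is Lipschitz.

For $p>1$, rescale $X^0$ and $f_0$ to $U^0$ and $b_0$ as in \eqref{eq:U}, and
put $V:=\theta b_0[U^0,U]$. By Lemma \ref{lem:FK},
\[
U_t-U^0_t=\theta a^{-p}\int_0^tQ^V_{t,s}\,e(aU_s)\,\D s .
\]
Proposition \ref{prop:damping} gives $\sup_t[U_t-U^0_t]_q\to0$. By
\eqref{eq:quotient} and H\"older's inequality, also
$\sup_t[b_0(U_t)-b_0(U^0_t)]_2\to0$. Together with the bound on $e(X)$, this
proves the lemma.
\end{proof}

\subsection{The asymptotic variance}

\begin{proof}[Proof of Proposition \ref{prop:pi}]
Call a sequence as in the statement admissible. Let $\beta(x)=-x|x|^{p-1}$. Its
difference quotient $\beta[x,x']$ satisfies \eqref{eq:quotient} without the term
$C\tau$. By Lemma \ref{lem:example}, the $U^n$ are normalised solutions with a
common constant $K$.

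\textbf{Step 1 (forgetting the past).} Let $\Xi^n$ solve \eqref{eq:pure} with
initial value zero, and fix $R>0$. For $t_n\ge R$, restart \eqref{eq:pure} from
zero at time $t_n-R$, with the noise that drives $U^n$. At time $t_n$, the
restarted solution has the law of $\Xi^n_R$. It differs from $U^n_{t_n}$ by
$Q^V_{t_n,t_n-R}U^n_{t_n-R}$, where $V\le-c|U^n|^{p-1}$ is a difference quotient
of $\beta$. By Proposition \ref{prop:damping}, the Wasserstein distance of the
laws satisfies
\begin{equation}\label{eq:forget}
W_1\big(U^n_{t_n}(0),\Xi^n_R(0)\big)\le Ce^{-cR}.
\end{equation}

\textbf{Step 2 (forgetting the boundary).} Take a second admissible sequence,
marked by a tilde. Drive $\Xi^n$ and $\tilde\Xi^n$ by the same white noise on
$[0,R]\times\R$, and extend these fields and their kernels $G^n,\tilde G^n$ by
zero. Put $V:=\beta[\Xi^n,\tilde\Xi^n]\le0$. On $D_n$, the difference
$w:=\Xi^n-\tilde\Xi^n$ satisfies $w_t=\int_0^tQ_{t-s}(V_sw_s)\,\D s+e^n_t$,
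where
\begin{align*}
e^n_t(x):={}&\int_0^t\!\!\int_\R(G^n_{t-s}-\tilde G^n_{t-s})(x,\eta)\,
\beta(\tilde\Xi^n_s(\eta))\,\D\eta\,\D s\\
&+\int_0^t\!\!\int_\R\big(G^n_{t-s}(x,\eta)\varsigma_n(\eta)
-\tilde G^n_{t-s}(x,\eta)\tilde\varsigma_n(\eta)\big)\,W(\D s,\D\eta).
\end{align*}
The function $\mathfrak g$ belongs to $L^1\cap L^2([0,R]\times\R)$. By
\eqref{eq:domination}, Lemma \ref{lem:moments}(i) and dominated convergence,
$\E|e^n_t(x)|^2$ is bounded uniformly in $n$, $t\le R$ and $x$, and tends to
zero for every $(t,x)$. Lemma \ref{lem:FK}, applied to $w-e^n$, gives
\[
|w_R(0)|\le|e^n_R(0)|
+\int_0^R\!\!\int_\R\mathfrak g_{R-s}(x)\,|V_s(x)e^n_s(x)|\,\D x\,\D s .
\]
Since $[V_s]_2\le C$, dominated convergence yields $\E|w_R(0)|\to0$.

\textbf{Step 3 (the limit).} Combine Step 2 with \eqref{eq:forget} and let
$R\to\infty$. This shows
$W_1(U^n_{t_n}(0),\tilde U^n_{\tilde t_n}(0))\to0$ for any two admissible
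sequences. Applied to pairs of subsequences, it shows that the laws of
$U^n_{t_n}(0)$ form a Cauchy sequence in the complete metric $W_1$. Their limit
$\pi$ does not depend on the admissible sequence.

The choice $U^n_0=0$ shows that $\pi$ is symmetric, and Lemma
\ref{lem:moments}(i) bounds its moments. By \eqref{eq:domination},
$0\in D_n^\circ$ for large $n$. So Lemma \ref{lem:moments}(ii) gives
$\pi((x-\delta,x+\delta))\le C\delta^{1/\alpha}$, and $\pi$ has no atoms.

\textbf{Step 4 ($\alpha=2$).} We use the classical transfer operator argument,
see \cite{Si}. Take $D_n=(-n,n)$ and $\varsigma_n=1$. The Gaussian measure
$\mu^0_n=N(0,\frac12(-\Delta)^{-1})$ is the law of a Brownian bridge on $D_n$
with variance $\frac12$ per unit length. The gradient system \eqref{eq:pure} has
the invariant measure
\[
\mu_n(\D v)\propto\exp\Big(-\frac2{p+1}\int_{-n}^n|v(x)|^{p+1}\,\D x\Big)
\mu^0_n(\D v),
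\]
see \cite{HSV}. As $\beta'\le0$, the solution started from $v$ differs from
$\Xi^n_t$ by at most $Q_t|v|$, which tends to zero as $t\to\infty$. Letting
$t_n$ grow fast enough, we see that $\pi$ is the limit of the law of $v(0)$
under $\mu_n$.

By the Feynman--Kac formula, this law has a density proportional to
$k_n(0,x)^2$, where $k_t$ is the kernel of $e^{-t\mathsf H}$. The operator
$\mathsf H$ has compact resolvent, and its lowest eigenvalue $E_0$ is simple
with a strictly positive eigenfunction $\psi_0$ (Theorems XIII.67 and XIII.47 of
\cite{RS}). Hence
\[
e^{(n-1)E_0}k_n(0,\cdot)=e^{-(n-1)(\mathsf H-E_0)}k_1(0,\cdot)
\]
converges in $L^2(\R)$ to a positive multiple of $\psi_0$. The normalised
squares converge to $\psi_0^2$ in $L^1(\R)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(i)]
Assumption \ref{ass:F} holds with $f_0(x)=-x|x|^{p-1}$. By Lemma
\ref{lem:perturb}, it suffices to prove the first two claims for $f=f_0$. Fix
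$y\in\Lambda$, and put
\[
a':=\lambda(y)a,\qquad\tau':=(a')^{1-p}/\theta,\qquad
\ell:=(\nu\tau')^{1/\alpha}.
\]
Since $(a')^\varrho=\sigma(y)^{2\alpha}\theta^{1-\alpha}/\nu$, we have
$(\tau'/\ell)^\alpha=(\tau')^{\alpha-1}/\nu=(a'/\sigma(y))^{2\alpha}$. Therefore
$(s,x)\mapsto X_{\tau's}(y+\ell x)/a'$ solves \eqref{eq:pure} on
$(\Lambda-y)/\ell$, with the noise coefficient $\sigma(y+\ell x)/\sigma(y)$.

As $\ell,\tau'\to0$, Proposition \ref{prop:pi} shows that the law of $X_t(y)/a'$
converges to $\pi$ for every $t>0$. By Lemma \ref{lem:moments}(i), all moments
converge and are bounded uniformly in $(t,y)$. Dominated convergence gives
\[
a^{-2p}J_\nu\to m_{2p}T\int_\Lambda\lambda^{2p}\sigma^{-2}\,\D y=\Sigma(\theta).
\]
The last claim follows from Theorem \ref{thm:main}(i).
\end{proof}

\subsection{Optimality of the Berry--Esseen rate}

\begin{proof}[Proof of Theorem \ref{thm:exact}(ii)]
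The function $f$ is regular, and the Kolmogorov distance is at most $\dTV$. In
view of Theorem \ref{thm:main}(ii), we only need a lower bound for the
Kolmogorov distance. It will come from
\[
\varkappa:=\frac{\Sigma'(\theta)}{\Sigma(\theta)}
=-\frac{2p(\alpha-1)}{\varrho\,\theta}\ne0 .
\]

\textbf{Step 1 (derivative of the information).} Put
$j_\nu(\theta):=a^{-2p}J_\nu(\theta)$. We claim that
$j_\nu'(\theta_\nu)\to\Sigma'(\theta)$ whenever $\theta_\nu\to\theta$. Let
$\dot U_t:=\partial_\theta U_t=Y_{\tau t}/a$. The polynomial bounds in the proof
of Lemma \ref{lem:variance} allow us to differentiate under the expectation:
\[
j_\nu'(\theta)=2\int_0^T\!\!\int_\Lambda\sigma^{-2}\,
\E\big[(bb')(U_{t/\tau})\dot U_{t/\tau}\big]\,\D y\,\D t .
\]
Let $U^\star,\dot U^\star$ belong to the parameter $\theta_\nu$ and the same
noise. With $V=\theta b[U,U^\star]$ we have
$U^\star_t-U_t=(\theta_\nu-\theta)\int_0^tQ^V_{t,s}b(U^\star_s)\,\D s$. So
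$\sup_t[U^\star_t-U_t]_q\to0$ by Proposition \ref{prop:damping}.

The functions $b$ and $b'$ converge locally uniformly to the continuous
functions $-x|x|^{p-1}$ and $-p|x|^{p-1}$, and they have polynomial growth
uniformly in $\nu$. With Lemma \ref{lem:moments}(i), it follows that
\[
\sup_t\big([b(U^\star_t)-b(U_t)]_q+[b'(U^\star_t)-b'(U_t)]_q\big)\to0
\qquad\text{for each }q.
\]
Next, with $V=\theta b'(U)$,
\[
\dot U^\star_t-\dot U_t=\int_0^tQ^V_{t,s}\Big(
\big(\theta_\nu b'(U^\star_s)-\theta b'(U_s)\big)\dot U^\star_s
+b(U^\star_s)-b(U_s)\Big)\,\D s .
\]
Lemma \ref{lem:variance}(ii) and Proposition \ref{prop:damping} give
$\sup_t[\dot U^\star_t-\dot U_t]_2\to0$. Hence
$j'_\nu(\theta_\nu)-j'_\nu(\theta)\to0$ whenever $\theta_\nu\to\theta$.

By part (i), $j_\nu\to\Sigma$ pointwise. We can thus choose
$\varepsilon_\nu\to0$ so slowly that
$(j_\nu(\theta+\varepsilon_\nu)-j_\nu(\theta))/\varepsilon_\nu\to\Sigma'(\theta)$.
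The mean value theorem gives $j'_\nu(\theta)\to\Sigma'(\theta)$, and the claim
follows.

\textbf{Step 2 (score and information).} Write $J=J_\nu(\theta)$,
$N_\nu:=\M_\nu/\sqrt J$ and $H_\nu:=(\I_\nu-J)/\sqrt J$. By Lemma
\ref{lem:variance}(i), the pair $(N_\nu,H_\nu)$ is bounded in $L^2$. Consider a
subsequence along which it converges in law to some $(N,H)$. Here $N$ is
standard normal.

For $h\in\R$, put $\theta_\nu:=\theta+h/\sqrt J$ and
$L_\nu:=\D\PP_{\theta_\nu}/\D\PP_\theta$. By \eqref{eq:lik}, $L_\nu$ converges
jointly with the pair to $e^{hN-h^2/2}$. The limit has mean one, so $(L_\nu)$ is
uniformly integrable. By Step 1 and Lemma \ref{lem:variance}(i),
\[
\E[L_\nu H_\nu]=\frac{J_\nu(\theta_\nu)-J}{\sqrt J}\to\varkappa h,\qquad
\E[L_\nu H_\nu^2]
=\frac{\Var_{\theta_\nu}\I_\nu+(J_\nu(\theta_\nu)-J)^2}J\lesssim1 .
\]
Since $L_\nu|H_\nu|\le mL_\nu+L_\nu H_\nu^2/m$ for every $m>0$, the family
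$(L_\nu H_\nu)$ is uniformly integrable as well. Thus
\[
\E[He^{hN-h^2/2}]=\varkappa h=\E[\varkappa Ne^{hN-h^2/2}],\qquad h\in\R .
\]
The exponentials span a dense subspace of $L^2(N(0,1))$, so
$\E[H\,|\,N]=\varkappa N$. This holds for every subsequential limit. Hence, for
bounded continuous $g$,
\begin{equation}\label{eq:regression}
\E[g(N_\nu)H_\nu]\to\varkappa\,\E[Ng(N)].
\end{equation}

\textbf{Step 3 (expansion for one test function).} Put $R:=\I_\nu/J$ and
$\Omega_0:=\{|R-1|\le\frac12\}$. Since $\Var R\lesssim1/J$, we have
$\E[1+|R-1|;\Omega_0^c]\lesssim1/J$. For $v<3$, the function
$\Phi(x/\sqrt{3-v})$ is annihilated by $\partial_v+\frac12\partial_x^2$. Apply
It\^o's formula to the martingale $J^{-1/2}\int_0^t\langle u_s,\D W_s\rangle$ and
its quadratic variation, stopped when the latter reaches $2$. No stopping occurs
on $\Omega_0$, so
\[
\E\big[\Phi(N_\nu/\sqrt{3-R});\Omega_0\big]=\tfrac12+O(1/J).
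\]
On $\Omega_0$ we have $Z=N_\nu R^{-r}$, with $r=1$ for $Z_\nu$ and $r=\frac12$
for $\tilde Z_\nu$. The function
\[
v\mapsto\Phi(xv^{-r}/\sqrt2)-\Phi(x/\sqrt{3-v})
\]
vanishes at $v=1$. Its derivative there is $-(r+\frac14)g(x)$, where
$g(x):=\frac x{\sqrt2}\Phi'(\frac x{\sqrt2})$. Its second derivative is bounded
uniformly in $x\in\R$ and $|v-1|\le\frac12$. Taylor's formula and
\eqref{eq:regression} give
\[
\sqrt J\big(\E\Phi(Z/\sqrt2)-\tfrac12\big)
=-(r+\tfrac14)\E[g(N_\nu)H_\nu]+O(J^{-1/2})
\to-(r+\tfrac14)\varkappa\,\E[Ng(N)]\ne0 .
\]
On the other hand, $\E\Phi(N/\sqrt2)=\frac12$, and integration by parts gives
\[
|\E\Phi(Z/\sqrt2)-\tfrac12|\le\sup_x|\PP(Z\le x)-\Phi(x)|.
\]
So the Kolmogorov distance is at least of order $J^{-1/2}\sim\nu^{p/\varrho}$.
\end{proof}

\section{Proofs for Section \ref{sec:multi}}\label{app:C}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
The drift equals $\theta f$, with $\theta=-\theta_p$ and a regular $f$ to which
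Theorem \ref{thm:exact} applies. We have $a^{-j-k}\mathbf I_{jk}=\Gamma_\phi$
for $\phi(x)=x^{j+k}$. Its variance tends to zero by Lemma
\ref{lem:variance}(i). Its mean tends to $\boldsymbol\Sigma_{jk}$ by Theorem
\ref{thm:exact}(i), Lemma \ref{lem:moments}(i) and dominated convergence. For
$h\ne0$,
\[
h^\top\boldsymbol\Sigma h=T\int_\Lambda\sigma(y)^{-2}\int_\R
\Big(\sum_{j=0}^ph_j\lambda(y)^jx^j\Big)^2\pi(\D x)\,\D y>0,
\]
because $\pi$ has no atoms.

The vector $(a^{-j}\mathbf M_j)_j$ is the terminal value of a continuous
martingale whose quadratic covariation converges in probability to the
deterministic matrix $\boldsymbol\Sigma$. By the martingale CLT (Theorem 5.5.4
of \cite{LS}) and the Cram\'er--Wold device, it converges in law to
$N(0,\boldsymbol\Sigma)$. This gives the LAN property, and Slutsky's lemma gives
the CLT.

Finally, let two parameters differ only in the constant coefficient, by $h_0$.
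The Kullback--Leibler divergence of their laws is
$\frac12h_0^2T\int_\Lambda\sigma^{-2}\,\D y$ for every $\nu$. Since it is
bounded, no test separates the two laws as $\nu\to0$, and no estimator of
$\theta_0$ is consistent.
\end{proof}

\section{Technical tools}\label{app:D}

The first and the third lemma are standard. We record them in the form that is
used above.

\begin{lemma}[Feynman--Kac formula]\label{lem:FK}
For bounded measurable $V$, $g$ and $w_s$, the equation
$w_t=Q_{t-s}w_s+\int_s^tQ_{t-r}(V_rw_r+g_r)\,\D r$ has the unique bounded
solution
\[
w_t=Q^V_{t,s}w_s+\int_s^tQ^V_{t,r}g_r\,\D r .
\]
The operators in \eqref{eq:FK} are adjoint to each other in $L^2(D)$, and
$|Q^V_{t,s}g|\le e^{(t-s)\sup V}Q_{t-s}|g|$.
\end{lemma}

\begin{proof}
Uniqueness follows from Gronwall's inequality. Expanding the exponential in
\eqref{eq:FK} and using the Markov property gives the Picard series of the
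equation. By the symmetry of the kernel, the two series obtained from
\eqref{eq:FK} are adjoint term by term. The last bound is immediate.
\end{proof}

\begin{lemma}\label{lem:pathwise}
Let $\beta$ satisfy (N2), and let $v,z$ be bounded and measurable with
$v_t=Q_tv_0+\int_0^tQ_{t-r}\beta(v_r+z_r)\,\D r$. Then, with $C=C(K,p)$:
\begin{enumerate}[(i)]
\item $|v_t|\le e^{2Kt}\big(Q_t|v_0|
+C\int_0^tQ_{t-r}(1+|z_r|^{\bar p})\,\D r\big)$;
\item if $p>1$, then $|v_1|\le C\int_0^1Q_{1-r}(1+|z_r|^p)\,\D r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $p>1$, put $k:=p/(p-1)$ and choose $m\ge1$ with $m^{p-1}\ge2^pK(K+k)$. Let
$0<t\le1$ and $|v|\ge2|z|\vee mt^{-1/(p-1)}$. Then $v+z$ has the sign of $v$ and
$|v+z|\ge|v|/2$, so (N2) gives
\begin{equation}\label{eq:sign}
\frac{\beta(v+z)}v\le\frac K{|v|}-\frac{|v|^{p-1}}{2^pK}\le-\frac kt .
\end{equation}

(i) Let $\mathcal A:=\{|v|\ge1+|z|\}$ if $p\le1$, and
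$\mathcal A:=\{|v|\ge2|z|\vee m\}$ if $p>1$. Write $\beta(v+z)=Vv+g$ with
$V:=\one_{\mathcal A}\beta(v+z)/v$ and $g:=\one_{\mathcal A^c}\beta(v+z)$. Then
$V$ is bounded and $|g|\le C(1+|z|^{\bar p})$. Moreover $V\le2K$, by (N2) for
$p\le1$ and by \eqref{eq:sign} with $t=1$ for $p>1$. Apply Lemma \ref{lem:FK}.

(ii) By Fubini's theorem, $w_t:=t^kv_t$ satisfies
\[
w_t=\int_0^tQ_{t-r}\big(r^k\beta(v_r+z_r)+kr^{k-1}v_r\big)\,\D r .
\]
Let $\mathcal A:=\{(r,y):0<r\le1,\ |v_r(y)|\ge2|z_r(y)|\vee mr^{-1/(p-1)}\}$.
On $\mathcal A$, the bracket equals $V_rw_r$ with
$V_r:=\one_{\mathcal A}(\beta(v_r+z_r)/v_r+k/r)$. By \eqref{eq:sign}, $V\le0$.
This potential is bounded, because $1/r\le|v_r|^{p-1}$ and $|v_r|\ge1$ on
$\mathcal A$. Outside $\mathcal A$, the bracket is at most $C(1+|z_r|^p)$ in
absolute value, since $k=p/(p-1)$ and $k-1=1/(p-1)$. Lemma \ref{lem:FK} with
$w_0=0$ gives the claim.
\end{proof}

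\begin{lemma}\label{lem:chain}
Let $\mathbb B$ be a separable Banach space and
$\mathcal K\colon\HH\to\mathbb B$ a bounded linear operator. Assume that, for an
orthonormal basis $(h_i)$ of $\HH$, the sums
$z_n:=\sum_{i\le n}W(h_i)\mathcal Kh_i$ converge to $z$ in
$L^q(\Omega,\mathbb B)$ for all $q<\infty$. Let $\Psi$ map $\mathbb B$ into a
separable Hilbert space.
\begin{enumerate}[(i)]
\item If $\Psi$ is $C^1$ with polynomially bounded derivative, then
$\Psi(z)\in\mathbb D^{1,q}$ for all $q$, and $\MD_h\Psi(z)=\Psi'(z)\mathcal Kh$.
\item If $\Psi$ is $L$-Lipschitz, then $\Psi(z)\in\mathbb D^{1,q}$ for all $q$,
and $\MD\Psi(z)$ has operator norm at most $L\|\mathcal K\|$ almost surely.
\end{enumerate}
\end{lemma}

By the theorems of It\^o--Nisio and Fernique, the hypothesis holds for
$z=\bar X$ and $\mathcal K=\SC B$ in both of our applications, that is, for
$\mathbb B=\HH$ and for $\mathbb B=C([0,T]\times\bar\Lambda)$.

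\begin{proof}
Let $\Pi_n$ be the projection onto the span of $h_1,\dots,h_n$. For a bounded
linear map $\mathcal L$ from $\mathbb B$ into a Hilbert space,
\[
\|\mathcal L\mathcal K\Pi_n\|_{\HS}^2=\E\|\mathcal Lz_n\|^2,\qquad
\|\mathcal L\mathcal K(1-\Pi_n)\|_{\HS}^2=\E\|\mathcal L(z-z_n)\|^2 .
\]
In case (i) it follows that $\MD\Psi(z_n)=\Psi'(z_n)\mathcal K\Pi_n$ converges
to $\Psi'(z)\mathcal K$ in Hilbert--Schmidt norm, in every $L^q$. Since $\MD$ is
closed, (i) follows.

In case (ii), mollify $\Psi(z_n)$ as a function of $W(h_1),\dots,W(h_n)$, with a
uniform error of at most $1/n$. The derivative of the result in any direction
$h$ has norm at most $L\|\mathcal K\Pi_nh\|_{\mathbb B}$. So the derivative has
the form $\mathcal L\mathcal K\Pi_n$, with $\|\mathcal L\|\le L$ on the range of
$\mathcal K\Pi_n$. Its operator norm is at most $L\|\mathcal K\|$, and its
Hilbert--Schmidt norm is at most $L\sup_n\E[\|z_n\|_{\mathbb B}^2]^{1/2}$. A
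subsequence of the derivatives converges weakly in $L^q$, for $1<q<\infty$, and
the limit is $\MD\Psi(z)$ because $\MD$ is closed. The bound on the operator
norm defines a closed convex set, so it passes to the limit.
\end{proof}

\end{document}
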